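# WHEN CAN TASK TRANSFORMATIONS PRESERVE UNIFORM CONVERGENCE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Any two atomless tasks on a Polish space are related by a measure-preserving bijection. Meta learning bounds that use this fact also require the loss class to be closed under the bijections. We ask whether the bijections can be chosen so that taking this closure never destroys uniform convergence. For finitely many tasks with regular likelihood ratios, we give an exact criterion, consisting of one condition for each Rényi order. If the criterion holds and the ratios are bounded, a *finite group* relates the tasks, and closure adds only a constant to the uniform entropy of any class. If it fails, then for every choice of bijections there is a single function whose closure shatters almost every sample. Two tasks always satisfy the criterion. Three tasks satisfy it exactly when each is sometimes the most likely and sometimes the least likely. On a $D$-dimensional domain, $D+2$ generic tasks admit no good choice.

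## 1 INTRODUCTION

Meta learning uses several tasks to select a hypothesis space for a new one (Baxter, 2000). Ben-David & Schuller (2003) call tasks related when a bijection carries one to another. Guan & Lu (2022) let the bijection act on the whole sample space, up to null sets, and show that all atomless tasks are then related.

Their bounds have a second hypothesis: the loss class must be closed under the bijections. Any class can be enlarged to a closed one, but a bound for the enlarged class is useful only if that class is still small. Since there are many bijections between two given tasks, it is natural to ask: *for which environments can the bijections be chosen so that closure preserves uniform convergence?*

The answer depends on the tasks in a delicate way. Consider two triples of densities on $[-\frac12,\frac12]^3$:
$$(1+z_1,\ 1-z_1,\ 1+z_2)\qquad\text{and}\qquad(1+z_1,\ 1-z_1,\ 1+z_1z_2).\tag{1}$$
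We will see that the first triple lies in one orbit of a finite group of Borel bijections. For the second, every choice of bijections turns some one-element class into a class that shatters almost every sample.

We prove three results.

**(1)** Closure preserves all Glivenko–Cantelli classes exactly when the group generated by the bijections has finite orbits almost everywhere.

**(2)** Our main theorem characterizes the regular environments that admit such bijections, by conditions on the range of the likelihood ratios alone. When the ratios are bounded, the group can be taken finite.

**(3)** We find the sharp limit on the number of tasks. Allowing each example an independent random seed, finite groups relate an open set of $(D+1)$-tuples of smooth densities in dimension $D$. Generic $(D+2)$-tuples force almost all orbits to be infinite.

## 2 RELATED WORK

**Learning with Transformations**. Ben-David & Schuller (2003) and Guan & Lu (2022) take closure as an assumption. Work on learning under invariances, such as Shao et al. (2022), starts from a given group. Here only the tasks are given, and the group has to be constructed.

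**Statistical Experiments**. Brillinger (1963) studies when a parametric model is invariant under a Lie group. Divergences are invariant in a transformation model (see Nielsen & Okamura, 2026), and this elementary fact underlies the necessity of our criterion. Shen et al. (2019) decide when one map sends one tuple of measures to another. Mu et al. (2021) and Farooq et al. (2024) use Rényi divergences of all orders to compare experiments in large samples. We know of no earlier criterion for finitely many given distributions to lie in one orbit of a finite group acting on their own sample space. Appendix C gives further comparisons and credits the tools we borrow.

## 3 PRELIMINARY

Throughout, $Z$ is a Polish space and $P_1,\dots,P_n$, $n\ge2$, are atomless probability measures on $Z$ with the same null sets. We call this family the *environment*. All proofs are in the appendix.

### 3.1 Relating Systems and Closures

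**Definition 1** *A **relating system** consists of Borel bijections $\pi_1=\mathrm{id},\pi_2,\dots,\pi_n$ of $Z$ with $(\pi_i)_*P_1=P_i$. Write $\Gamma$ for the group they generate. The **closure** of a function class $\mathcal F$ is $\mathcal F^\Gamma=\{f\circ\gamma:f\in\mathcal F,\gamma\in\Gamma\}$.*

This is the almost $\Pi$-relatedness of Guan & Lu (2022). If $\tau_i$ carries their common measure to $P_i$, take $\pi_i=\tau_i\tau_1^{-1}$, redefined as the identity on an invariant null set. We include inverses because the proof of their Lemma 2 uses them.

Function classes are $[0,1]$-valued and, for measurability, countable. With i.i.d. $z_j\sim P$ and independent uniform signs $\varepsilon_j$, put
$$\mathrm{Rad}_m(\mathcal F,P)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{j=1}^m\varepsilon_jf(z_j).$$
A class is *Glivenko–Cantelli* (GC) for $P$ if its empirical means converge uniformly. By symmetrization, this is equivalent to $\mathrm{Rad}_m(\mathcal F,P)\to0$. The property is the same for all $P_i$ (Appendix B.1). We call a relating system **harmless** if the closure of every GC class is GC.

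### 3.2 Rényi-Centered Environments

Let $V=\{y\in\mathbb R^n:y_1=0\}$. Define $\ell:Z\to V$ by $\ell_i=\ln(dP_i/dP_1)$, and let $\nu$ be the law of $\ell$ under $P_1$.

**Definition 2** *The environment is **regular** if $\nu$ has a lower semicontinuous density $b$ on $V$, and the conditional laws of $P_1$ given $\ell$ are atomless. We write $U$ for the open set $\{b>0\}$.*

The second requirement can always be met by appending to each example a *seed*, that is, an independent uniform coordinate. Both requirements hold for nondegenerate smooth tasks.

**Lemma 1** *Suppose that, up to a null set, $Z$ is a finite disjoint union of open subsets of $\mathbb R^D$ with $D\ge n$. If the tasks have positive $C^1$ densities and $d\ell$ has rank $n-1$ almost everywhere, the environment is regular. One can take $U$ to be the image of the points of rank $n-1$.*

Put $g_\beta(t)=e^{\beta t}$ for real $\beta\ne0$, and $g_0(t)=t$.

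**Definition 3** *An open set $U\subseteq V$ is **Rényi-centered** if it satisfies all of the following.*

- *$(R_\beta)$, for each $\beta\in\mathbb R$: for every nonzero $c\in\mathbb R^n$ with $\sum_ic_i=0$, the function $\sum_ic_ig_\beta(y_i)$ takes both strict signs on $U$.*
- *$(R_{+\infty})$: each coordinate is the unique largest one at some point of $U$.*
- *$(R_{-\infty})$: each coordinate is the unique smallest one at some point of $U$.*

*A regular environment is Rényi-centered if its set $U$ is.*

An open set meets $U$ exactly when it has positive $\nu$-measure, so the definition does not depend on the version of $b$. For bounded $\ell$ and finite $\beta\notin\{0,1\}$, condition $(R_\beta)$ says that the tasks are equidistant from some common measure in Rényi divergence of order $\beta$ (Appendix A).

## 4 THEORETICAL RESULTS

Section 4.1 reduces harmlessness to a property of orbits. Section 4.2 gives the main theorem, and Section 4.3 works out special cases. Section 4.4 treats environments with many tasks.

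### 4.1 Harmless Systems Have Finite Orbits

**Theorem 1** *Fix a relating system, and let $Z_\infty$ be the union of the infinite orbits of $\Gamma$. If $Z_\infty$ is null, the system is harmless. Otherwise there is a Borel set $A$ such that $\{\mathbf 1_A\}^\Gamma$ shatters almost every finite sample from $Z_\infty$. In that case $\mathrm{Rad}_m(\{\mathbf 1_A\}^\Gamma,P_i)\ge P_i(Z_\infty)/2$ for all $m$ and $i$.*

### 4.2 The Rényi Criterion

**Theorem 2** *For a regular environment, the following are equivalent.*

*(a) Some relating system is harmless.*

*(b) Some relating system has only finite orbits.*

*(c) The environment is Rényi-centered.*

*If $\ell$ is bounded, they are also equivalent to:*

*(d) Some relating system generates a finite group.*

*If (c) fails, then for every relating system almost every orbit is infinite.*

The substance is that (c) implies (b) and (d). A finite orbit gives a matrix whose rows are rearrangements of one another, so we must decompose $\nu$ exactly into such matrices. Condition (c) first allows us to complete any rational partial matrix. We then show that the cost of completion can be made negligible, which gives an approximate decomposition. Finally, a compact operator absorbs the error while keeping the matrices bounded in size.

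**Corollary 1** *Let the environment be regular and Rényi-centered, with $\ell$ bounded. There is one relating system, with $\Gamma$ finite, such that for every class $\mathcal F$ and all $m,i$,*
$$\mathrm{Rad}_m(\mathcal F^\Gamma,P_i)\le\max_{\gamma\in\Gamma}\mathrm{Rad}_m(\mathcal F,\gamma_*P_i)+\sqrt{\frac{2\ln|\Gamma|}{m}}.$$
*Closure multiplies worst-case empirical covering numbers by at most $|\Gamma|$. It turns VC dimension $d$ into $O(d+\ln|\Gamma|)$.*

For example, the spectrally-normalized entropy bounds for neural networks on bounded inputs (Bartlett et al., 2017) hold for the closed loss class with an additive $\ln|\Gamma|$. This term does not depend on the network.

### 4.3 Special Cases of the Criterion

**Claim 1** *Every regular environment of two tasks is Rényi-centered.*

In particular, two such tasks with bounded log-likelihood ratio are related by a bijection of finite order.

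**Claim 2** *A regular environment of three tasks is Rényi-centered if and only if $(R_{+\infty})$ and $(R_{-\infty})$ hold.*

**Claim 3** *A regular environment with $0\in U$ is Rényi-centered.*

Claim 3 covers $n\le D$ Gaussians in $\mathbb R^D$ with a common nonsingular covariance and affinely independent means, for which $U=V$.

Both triples in (1) are regular by Lemma 1. In the first, $\ell$ vanishes and has rank two at the origin, so Claim 3 applies. In the second, the third density always lies between the other two, so $(R_{+\infty})$ fails.

With four tasks the intermediate orders matter. Condition $(R_1)$ is automatic, since $\sum_ic_ie^{\ell_i}$ has mean zero and does not vanish almost everywhere. No other finite order can be omitted.

**Claim 4** *For every real $\beta_0\ne1$, there is a regular environment of four tasks that violates $(R_{\beta_0})$ and satisfies $(R_\beta)$ for every other $\beta\in[-\infty,\infty]$.*

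### 4.4 How Many Tasks Can Be Related Harmlessly?

When there are many tasks, $\ell$ takes values in a lower-dimensional set and Theorem 2 does not apply. A different obstruction then appears. Let $\mathcal D_n$ be the space of $n$-tuples of positive $C^1$ probability densities on $[0,1]^D$, with the $C^1$ topology. Give each example a seed.

**Theorem 3** *(i) If $n\le D+1$, all tuples in some nonempty open subset of $\mathcal D_n$ are related by finite groups.*

*(ii) If $n\ge D+2$, then for all tuples in a dense $G_\delta$ subset of $\mathcal D_n$, every relating system has almost every orbit infinite.*

*Without seeds, (i) holds for $n\le D$ and (ii) is unchanged.*

## 5 CONCLUSIONS

Bijections between atomless tasks always exist, but harmless ones need not. For regular finite environments, their existence is decided by the Rényi criterion. The negative results also apply to any larger environment containing a failing subfamily.

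Our maps are only measurable, and $\mathcal F^\Gamma$ is a class of functions on $Z$ whose members need not be losses of predictors. The proof gives no explicit bound on $|\Gamma|$. Finding such a bound, and a criterion for non-regular environments, remain open.

# APPENDIX

## A MOTIVATION OF THE RÉNYI CONDITIONS

If a finite group relates the tasks, averaging $P_1$ over the group gives an invariant measure $\bar P$. Every task then has the same divergence from $\bar P$. Definition 3 asks for much less, since the center may depend on the order.

To see this, let the environment be regular with $\ell$ bounded, and fix a real $\beta\ne1$. Consider the vectors
$$\Big(\int w\,[g_\beta(\ell_i)-g_\beta(0)]\,dP_1\Big)_{i=2}^n,\qquad \ln w\text{ bounded}.$$
They form a convex cone, which is open because the bracketed functions are linearly independent. By separation, the cone contains $0$ exactly when $(R_\beta)$ holds.

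After rescaling, write $w=(d\bar P/dP_1)^{1-\beta}$ with $\bar P$ a probability measure. For $\beta\ne0$, the vector vanishes exactly when $\int(dP_i/d\bar P)^\beta d\bar P$ does not depend on $i$. For $\beta=0$, it vanishes exactly when $\mathrm{KL}(\bar P\|P_i)$ does not depend on $i$.

## B DETAILED PROOFS

### B.1 Regularity and the Orbit Dichotomy

***Proof of Lemma 1.*** Cover the open set of full-rank points by $C^1$ charts in which $\ell$ is a coordinate projection. Split $P_1$ by a countable, compactly supported partition of unity subordinate to these charts. Each piece pushes forward to a continuous density. Their sum is lower semicontinuous and is positive exactly on the image of the full-rank set. In each chart, the conditional measures have densities on fibers of dimension $D-n+1\ge1$, so they are atomless. ∎

We will use the fact that *GC for $P$ implies GC for every $P'\ll P$*. If $P'\le cP$, a $P$-sample of size $m$ can be generated so that a $\mathrm{Binomial}(m,1/c)$ number of its points come from $P'$. By Jensen's inequality, deleting terms cannot increase an unnormalized Rademacher average. This proves the fact when $P'\le cP$. By coupling, $\mathrm{Rad}_m$ is Lipschitz in total variation uniformly in $m$, and the general case follows by truncating the density.

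***Proof of Theorem 1.*** Suppose $Z_\infty$ is null, and let $Z_N$ be the union of the orbits of size at most $N$. The finitely generated group $\Gamma$ has only finitely many homomorphisms into symmetric groups of degree at most $N$. It therefore acts on $Z_N$ through a finite quotient. On $Z_N$, the closure of a GC class $\mathcal F$ is thus a finite union of classes $\mathcal F\circ\gamma$. Each is GC for $P'=P_1(\cdot\mid Z_N)$, because $\gamma_*P'\ll P_1$. As $N\to\infty$ we have $P'\to P_1$ in total variation, so $\mathcal F^\Gamma$ is GC.

Otherwise put $\mu=P_1(\cdot\mid Z_\infty)$. For a pattern $s\in\{0,1\}^m$, define
$$q_s(A)=\mu^m\{(z_j):\text{some }\gamma\text{ has }\mathbf 1_A(\gamma z_j)=s_j\text{ for all }j\}.$$
Restricting $\gamma$ to a finite set gives a continuous function on the complete metric space of sets with distance $\mu(A\triangle A')$. Hence $\{q_s>1-\epsilon\}$ is open. We show that it is dense.

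Fix $A_0$, a number $0<\eta<1/2$, and refining finite Borel partitions that separate points. Form $A_k$ by complementing $A_0$ inside each cell of the $k$-th partition, independently with probability $\eta$.

Neumann (1976) proved that if a group has only infinite orbits, it can move any finite set off any other finite set. So, for distinct $z_1,\dots,z_m\in Z_\infty$ and any $T$, this tuple has $T$ pairwise disjoint translates. Once the partition separates their points, some translate has pattern $s$ with probability at least $1-(1-\eta^m)^T$. By dominated convergence, $\mathbb E\,q_s(A_k)\to1$. Also $\mu(A_k\triangle A_0)\le2\eta$ with probability at least $1/2$. This proves density.

By Baire's theorem, some $A$ has $q_s(A)=1$ for all patterns of all lengths. For the Rademacher bound, choose a function that equals $1$ exactly at the positive signs among the sample points in $Z_\infty$. The remaining terms have mean zero. ∎

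### B.2 Finite Orbits and Blocks

The *type* of a column $x\in\mathbb R^n$ is $[x]=x-x_1\mathbf 1\in V$. A *block* is a matrix $\mathbf x$ with finitely many columns $x^a\in\mathbb R^n$, whose rows are rearrangements of one another. Its *measure* is
$$\kappa_{\mathbf x}=\sum_ae^{x_1^a}\,\delta_{[x^a]}.$$

**Lemma 2** *For any relating system, almost every finite orbit $O$ carries a block with columns $x^z$, $z\in O$, of types $\ell(z)$. Any given null set misses almost every finite orbit.*

***Proof.*** Disintegrate $P_1$ over the finite orbits, with conditional weights $w(z)$. The measure $P_i$ equals both $(\pi_i)_*P_1$ and $e^{\ell_i}P_1$. Uniqueness of disintegration gives $w(\pi_i^{-1}z)=e^{\ell_i(z)}w(z)$ throughout almost every finite orbit. Thus $w>0$ on such an orbit, which gives the last assertion. Take $x_i^z=\ln w(\pi_i^{-1}z)$. ∎

**Lemma 3** *Suppose the environment is regular and $\nu=\int\kappa_{\mathbf x}\,d\lambda(\mathbf x)$ for a measure $\lambda$ on blocks. Then some relating system has only finite orbits. If the blocks have boundedly many columns, its group can be taken finite.*

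***Proof.*** For each block, measurably choose permutations $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_n$ of its columns with $x_i^a=x_1^{\sigma_ia}$. Let $\Omega$ consist of the triples $(\mathbf x,a,t)$ with $t\in[0,1]$, and put
$$P_i'=e^{x_i^a}\,(\lambda\otimes\text{counting}\otimes\text{Lebesgue}).$$
The map $(\mathbf x,a,t)\mapsto(\mathbf x,\sigma_i^{-1}a,t)$ carries $P_1'$ to $P_i'$. These maps generate a group with finite orbits. If the block sizes are bounded, only finitely many tuples $(\sigma_i)$ occur, and the group embeds in a finite product of symmetric groups.

The log-likelihood vector on $\Omega$ is $[x^a]$. Under $P_1'$ it has law $\nu$ and atomless conditional laws. By Rokhlin (1949), a standard probability space with atomless conditional laws over a factor $(V,\nu)$ is isomorphic over that factor, up to null sets, to $V\times[0,1]$ with the product measure. Hence there is an isomorphism $(\Omega,P_1')\to(Z,P_1)$ that matches the log-likelihood vectors. It carries every $P_i'$ to $P_i$.

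Restrict this isomorphism to an invariant conull set, transfer the action to $Z$, and extend it by the identity. ∎

Let $\mathcal K$ be the convex cone of finite measures $\int\kappa_{\mathbf x}\,d\lambda$ in which $\lambda$ is carried by blocks of bounded size. The bound may depend on $\lambda$. Call a measure $\mu$ on $V$ *level* if $\int e^{y_i}d\mu$ is finite and independent of $i$. The measure $\nu$ is level, and so is every member of $\mathcal K$.

The cone $\mathcal K$ is closed under convolution, because the pairwise sums of the columns of two blocks form a block. It also contains smooth probability densities supported arbitrarily near $0$. To obtain one, average and normalize the measure of the $n\times n$ circulant matrix of small i.i.d. variables with a smooth density.

### B.3 Completing a Block

For an integer $M\ge1$ and $x\in(\frac1M\mathbb Z)^n$, define the *defect*
$$d(x)=\Big(\frac{X^{Mx_i}-X^{Mx_1}}{X-1}\Big)_{i=2}^n\in\mathbb Z[X^{\pm1}]^{n-1}.$$
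A list of such columns is a block exactly when its defects sum to zero. Adding $\frac1M\mathbf 1$ to a column multiplies its defect by $X$.

**Lemma 4** *Let $U$ be Rényi-centered. There are a compact set $C\subset U$, each point of which has distinct coordinates, and an integer $M_0\ge1$ with the following property. For every positive multiple $M$ of $M_0$, each element of $\mathbb Z[X^{\pm1}]^{n-1}$ is a finite sum of defects of columns with types in $C$.*

***Proof.*** Deleting the points with tied coordinates leaves a dense open subset of $U$, which is still Rényi-centered. So assume there are none.

*Step 1: finitely many types serve all orders.* Put
$$a(y,\beta)=\coth\beta\cdot\frac{(e^{\beta y_i}-1)_{i=2}^n}{\sum_{j=1}^ne^{\beta y_j}}.$$
For fixed $y$, this extends continuously to $\beta\in[-\infty,\infty]$, with $a(y,0)=(y_i/n)_{i\ge2}$. At $+\infty$ it equals the basis vector $e_j$ if the largest coordinate has index $j\ge2$, and $-\mathbf 1$ if it has index $1$. At $-\infty$ the same holds for the smallest coordinate, with the opposite sign.

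By $(R_\beta)$, the vectors $a(y,\beta)$ with $y\in U$ rational lie in no closed linear half-space. Thus finitely many of them *positively span* $\mathbb R^{n-1}$, meaning that their nonnegative combinations fill the space. This persists for nearby $\beta$. By compactness, one finite rational set $S\subset U$ works for all $\beta\in[-\infty,\infty]$.

Fix $y^*\in S$. Let $C$ be the union of $S$ and a closed ball about $y^*$ inside $U$. Choose $M_0$ to clear the denominators in $S$, with $1/M_0$ smaller than the radius. Given $M$, add to $S$ the points $y^*+e_i/M$ for $i\ge2$.

*Step 2: a positive polynomial relation.* Let $A(X)$ be the matrix with columns
$$A_y(X)=\frac{(1+X)\,d(y)}{\sum_jX^{My_j}},\qquad y\in S.$$
For $X=e^{\beta/M}$ we have $A_y(X)=\coth(\beta/2M)\tanh(\beta)\,a(y,\beta)$. The scalar factor extends to a positive continuous function on $[-\infty,\infty]$. So $A$ is continuous on $[0,\infty]$, and its columns positively span at every point.

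In particular, $A(X)$ has full row rank and its kernel contains a strictly positive vector. The orthogonal projection onto the kernel,
$$J=I-A^\top(AA^\top)^{-1}A,$$
has entries in $\mathbb Q(X)$ and is continuous on $[0,\infty]$. If $v_0$ is a strictly positive kernel vector at $X_0$, then $J(X)v_0$ is strictly positive near $X_0$. A partition of unity gives a continuous, strictly positive $v$ on $[0,\infty]$ with $Av=0$.

Approximate $v$ uniformly by a vector $\tilde v$ of polynomials in $X/(1+X)$ with rational coefficients. For a close enough approximation, $J\tilde v$ is strictly positive. This yields
$$\sum_{y\in S}f_y\,d(y)=0\tag{2}$$
with $f_y\in\mathbb Q(X)$ finite and positive on $(0,\infty)$. After clearing denominators, the $f_y$ are integer polynomials positive on $(0,\infty)$.

By Pólya (1928), multiplying such a polynomial by any sufficiently high power of $1+X$ makes all its coefficients nonnegative. We may therefore take every $f_y$ in (2) to be nonzero with nonnegative integer coefficients.

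*Step 3: generation.* Let $\mathcal M$ be the additive monoid generated by the $X^kd(y)$, for $k\in\mathbb Z$ and $y\in S$. Multiplying (2) by powers of $X$ shows that $\mathcal M$ contains the negative of each generator. So $\mathcal M$ is a $\mathbb Z[X^{\pm1}]$-module. It contains
$$d(y^*+e_i/M)-d(y^*)=X^{My_i^*}e_i\qquad(i\ge2),$$
and hence is all of $\mathbb Z[X^{\pm1}]^{n-1}$. ∎

In particular, every rational column belongs to a block whose other columns have types in $C$.

### B.4 Approximate Decomposition

**Lemma 5** *Let $\mu$ be level, with a lower semicontinuous density $b$ that is positive exactly on a Rényi-centered set $U$. There are measures $\kappa\in\mathcal K$ with continuous densities, satisfying $\kappa\le\mu$, whose masses are arbitrarily close to that of $\mu$.*

***Proof.*** *Step 1: lattice measures.* Let $M$ be a multiple of $M_0$, and let $\mu_0=\sum_ys_y\delta_y$ be a level measure with finite support in $U\cap(\frac1M\mathbb Z)^n$.

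Consider finite lists of lattice columns with nonnegative real weights, and extend defects and measures to them linearly. A weighted list of defect zero has its measure in $\mathcal K$. Indeed, the cone of nonnegative solutions of a homogeneous integer linear system is generated by its integer solutions.

Put $\rho=e^{-1/M}$. Since $\mu_0$ is level, $\sum_ys_yd(y)$ vanishes at $X=1/\rho$. It therefore equals $(1-\rho X)H$ for some $H\in\mathbb R[X^{\pm1}]^{n-1}$. Give the column $y+\frac kM\mathbf 1$ the weight $s_y\rho^k$, for $0\le k<T$. This list has measure $T\mu_0$ and defect
$$H-(\rho X)^TH.$$

By Lemma 4, there are weighted lists with types in $C$ and defects $-H$ and $H$. Call their measures $\mu_-$ and $\mu_+$. Add $\frac TM\mathbf 1$ to the columns of the second list and multiply its weights by $\rho^T$. Its defect becomes $(\rho X)^TH$, and its measure does not change. The three lists together have defect zero, so
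$$\mu_0+(\mu_-+\mu_+)/T\in\mathcal K\qquad\text{for every }T\ge1.\tag{3}$$

*Step 2: a continuous level minorant.* Fix $0<\epsilon<1/4$. By $(R_1)$, there are finitely many nonnegative continuous bumps $\varphi$, compactly supported in $U$, whose moment vectors $(\int(e^{y_i}-1)\varphi)_{i\ge2}$ positively span $\mathbb R^{n-1}$.

Choose continuous $b_k\ge0$, compactly supported in $U$, with $b_k\uparrow b$. Their moment vectors tend to zero. Hence $(1-2\epsilon)b_k$ can be made level by adding a nonnegative combination of the bumps with coefficients tending to zero. Since $b$ has a positive lower bound on each compact subset of $U$, for large $k$ we obtain a level continuous density $h$, compactly supported in $U$, with
$$h\le(1-\epsilon)b,\qquad\int h\ge(1-3\epsilon)\int b.$$

*Step 3: rounding and smoothing.* Randomly round each $y_i$ to one of its neighbors in $\frac1M\mathbb Z$, preserving the mean of $e^{y_i}$. This turns $h$ into a level lattice measure. Let $M\to\infty$ and apply (3) with $T$ large. We obtain $\kappa_j\in\mathcal K$, supported in one compact subset of $U$, that converge weakly to $h$.

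Let $\eta\in\mathcal K$ be a smooth probability density with small support. Then $h$ and all the $\kappa_j*\eta$ are supported in a compact set $C'\subset U$, which can be kept fixed as $\eta$ shrinks. First shrink $\eta$ so that $h*\eta$ is uniformly close to $h$. Then use the uniform convergence $\kappa_j*\eta\to h*\eta$. For large $j$,
$$\|\kappa_j*\eta-h\|_\infty\le\epsilon\inf_{C'}b.$$
Thus $\kappa_j*\eta\in\mathcal K$ lies below $b$, and its mass tends to $\int h$. ∎

### B.5 Exact Decomposition into Bounded Blocks

For a bounded open set $W$, let $C_0(W)$ be the space of continuous functions on $V$ that vanish outside $W$. We identify densities with measures.

**Lemma 6** *Let $U$ be Rényi-centered and $B\subset V$ compact. There are a bounded open set $W$ with $\overline W\subset U$ and a compact linear operator $K$ from the finite signed measures on $B$ to $C_0(W)$, such that $\mu+K\mu\in\mathcal K$ whenever $\mu\ge0$.*

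***Proof.*** Take $C$ from Lemma 4. Let $W$ be its open $3r$-neighborhood in the sup norm, with $r$ so small that $\overline W\subset U$.

A block can be described by a set of *nodes* with real heights and, for each row, a bijection from the columns to the nodes. Each entry is the height of its node. Changing the heights arbitrarily leaves a block.

Fix a rational $y^\circ\in V$. Complete the column $y^\circ$, which we call the pivot, to a block whose other types lie in $C$. By Lemma 4 there is also a nonempty block with all its types in $C$. For each $i=1,\dots,n$, adjoin a separate copy of this second block, translated so that one of its nodes $v_i$ has height $y_i^\circ$. In row $i$, exchange the pivot's node with $v_i$. No entry changes.

The pivot now uses the nodes $v_1,\dots,v_n$. Any other column uses at most one of them, since it can use $v_i$ only if it belongs to the $i$-th copy. Such a column also uses $n$ distinct nodes, since its entries are distinct.

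For $\|y-y^\circ\|_\infty<r$, set the height of $v_i$ to $y_i$. Perturb all other heights independently, using a smooth density supported in $(-r,r)$. The pivot contributes exactly $\delta_y$ to the measure of the resulting block.

Every other column has at least $n-1$ independently perturbed entries. Given its remaining entry, its type is an invertible affine function of those $n-1$ entries, and it stays within $2r$ of $C$. The expected measure of the block is therefore $\delta_y+k_y$, where $k_y\in C_0(W)$ is bounded and Lipschitz, uniformly in $y$.

Cover $B$ by finitely many such $r$-balls, and assign each $y$ to the first ball containing it. Put $K\mu=\int k_y\,d\mu(y)$. Only finitely many block sizes occur, so $\mu+K\mu\in\mathcal K$ for $\mu\ge0$. The Arzelà–Ascoli theorem shows that $K$ is compact. ∎

**Lemma 7** *If the environment is regular and Rényi-centered and $\ell$ is bounded, then $\nu\in\mathcal K$.*

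***Proof.*** Apply Lemma 6 with $B=\overline U$. Let $E=\mathbb R\nu+C_0(W)$, which is a Banach space under the norm
$$\|\mu\|_E=\inf\{|t|+\|h\|_\infty:\mu=t\nu+h\}.$$
Let $E_0$ be its closed subspace of level signed measures, and put $\mathcal C=\mathcal K\cap E\subseteq E_0$. The density of $\nu$ has a positive lower bound on $W$. So there is an open ball $O\subset E$ about $\nu$ whose members are positive measures with lower semicontinuous densities, positive exactly on $U$.

*The closure of $\mathcal C$ contains $O\cap E_0$.* For $\mu\in O\cap E_0$, take $\kappa\le\mu$ from Lemma 5. Then
$$\mu+K(\mu-\kappa)=\kappa+(I+K)(\mu-\kappa)\in\mathcal C.$$
This converges to $\mu$ in $E$ as the mass of $\mu-\kappa$ tends to zero.

*The cone $\mathcal C$ has nonempty interior in $E_0$.* The operator $K$ is compact on $E$. By the Riesz–Schauder theorem, $E_1=(I+K)E$ is closed and has finite codimension. By the open mapping theorem, $(I+K)O$ is a nonempty open subset of $E_1$. It lies in $\mathcal C$ by Lemma 6.

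The span of $\mathcal C$ therefore contains $E_1$, so it is closed. It is dense in $E_0$ by the first part, so it equals $E_0$. Choose $\kappa_1,\dots,\kappa_s\in\mathcal C$ spanning $E_0$ modulo $E_1$. Then
$$(I+K)O+\Big\{\sum_jt_j\kappa_j:t_j>0\Big\}$$
is open in $E_0$ and contained in $\mathcal C$.

A convex set with nonempty interior has the same interior as its closure. Hence $O\cap E_0\subseteq\mathcal C$, and in particular $\nu\in\mathcal K$. ∎

### B.6 Proof of the Rényi Criterion

***Proof of Theorem 2.*** Theorem 1 shows that (b) implies (a). Clearly (d) implies (b).

Suppose (c) fails. We show that the finite orbits of any relating system form a null set, so that (a) fails by Theorem 1.

If $(R_\beta)$ fails for a finite $\beta$, some nonzero $c$ with sum zero has $\sum_ic_ig_\beta(\ell_i)\ge0$ almost everywhere. The inequality is almost everywhere strict, because $\nu$ has a density and the zero set of a nonzero analytic function is null. Its sign is unaffected by adding a constant to all coordinates. If the finite orbits had positive measure, Lemma 2 would give a block with
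$$\sum_a\sum_ic_ig_\beta(x_i^a)>0.$$
But $\sum_ag_\beta(x_i^a)$ does not depend on $i$, so this sum is zero.

If $(R_{+\infty})$ fails, some index $i$ is almost never largest, since ties are null. The largest entry of the block from Lemma 2 then cannot occur in row $i$, a contradiction. The case $(R_{-\infty})$ is symmetric.

Now assume (c), and put $\nu_0=\nu$. Given $\nu_k$, use Lemma 5 to choose $\kappa_k\in\mathcal K$ with a continuous density, lying below $\nu_k$ and carrying at least half its mass. Put $\nu_{k+1}=\nu_k-\kappa_k/2$. This measure is level, and it has a lower semicontinuous density positive exactly on $U$, so the construction continues. The mass of $\nu_k$ is at most $(3/4)^k$. Thus $\nu=\sum_k\kappa_k/2$, and Lemma 3 gives (b).

If $\ell$ is bounded, Lemmas 7 and 3 give (d). ∎

***Proof of Corollary 1.*** Take the finite group from Theorem 2. For each $\gamma$, the variable $\sup_f\frac1m\sum_j\varepsilon_jf(\gamma z_j)$ changes by at most $2/m$ when one pair $(z_j,\varepsilon_j)$ changes. It is therefore sub-Gaussian about its mean with variance proxy $1/m$. The maximal inequality for $|\Gamma|$ such variables gives the displayed bound.

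A union of covers of the classes $\mathcal F\circ\gamma$ covers $\mathcal F^\Gamma$. Likewise, the growth function is multiplied by at most $|\Gamma|$, and Sauer's lemma gives the VC bound. ∎

### B.7 Proofs of the Special Cases

***Proof of Claim 1.*** The variable $e^{\ell_2}$ is nonconstant with mean one, so $\ell_2$ takes both signs. For $n=2$, every condition reduces to this. ∎

***Proof of Claim 2.*** A nonzero $c\in\mathbb R^3$ with sum zero has an entry $c_j\ne0$ such that each other entry is zero or of the opposite sign. The sum
$$\sum_ic_ig_\beta(y_i)=\sum_{i\ne j}c_i\big(g_\beta(y_i)-g_\beta(y_j)\big)$$
has opposite strict signs when $y_j$ is uniquely largest and when it is uniquely smallest. So $(R_{\pm\infty})$ imply every $(R_\beta)$. ∎

***Proof of Claim 3.*** Every ordering of the coordinates occurs near $0$. Each function $\sum_ic_ig_\beta(y_i)$ vanishes at $0$ and has nonzero gradient there. ∎

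***Proof of Claim 4.*** Let $m_\beta(s,t)=g_\beta^{-1}\big(\frac12g_\beta(s)+\frac12g_\beta(t)\big)$. For $s\ne t$, this is strictly increasing in $\beta$. Identifying vectors that differ by a constant, put
$$U=\{y:m_{\beta_0}(y_1,y_2)>m_{\beta_0}(y_3,y_4)\}.$$
This set violates $(R_{\beta_0})$. For small $\epsilon>0$ it contains $(0,0,\epsilon,-1)$ and $(-\epsilon,1,0,0)$. By symmetry within each pair, $(R_{\pm\infty})$ hold.

Suppose $c$ witnesses failure at a finite $\beta\ne\beta_0$. The closure $\overline U$ contains all $(s,t,s,t)$ and $(s,t,t,s)$. Hence $c_1+c_3=c_1+c_4=0$, and $c$ is proportional to $(1,1,-1,-1)$. So $m_\beta(y_1,y_2)-m_\beta(y_3,y_4)$ does not change sign on $\overline U$. However, for $s\ne t$ and $r=m_{\beta_0}(s,t)$, it takes opposite nonzero values at the points $(s,t,r,r)$ and $(r,r,s,t)$ of $\overline U$. This is a contradiction.

In particular, $(R_1)$ holds. Take a continuous function with Gaussian decay that is positive on $U$ and zero elsewhere. Make it level by adding bumps as in Lemma 5, and normalize it to a probability density $b$. The tasks $P_i=e^{y_i}b(y)\,dy\,dt$ on $V\times[0,1]$ have the required properties. ∎

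### B.8 Proof of the Limit on the Number of Tasks

***Proof of Theorem 3.*** (i) Take $p_1=1$ and $p_i=z_{i-1}+\frac12$ for $i\ge2$. Then $\ell$ has full rank on the whole cube and vanishes at an interior point. Both properties persist under small $C^1$ perturbations. Apply Lemma 1, counting the seed as a coordinate when it is present, and then Claim 3 and Theorem 2.

(ii) Fix permutations $\sigma_1=\mathrm{id},\dots,\sigma_n$ of $[N]$ and a surjection $\tau:[N]\to[r]$. Let $L\subseteq V^r$ be the linear space of those $(y^1,\dots,y^r)$ for which some $u\in\mathbb R^N$ satisfies
$$u(\sigma_ia)-u(a)=y_i^{\tau(a)}\qquad\text{for all }a,i.$$
There are countably many such spaces. The list of distinct types of any block lies in one of them.

We claim that $\dim L\le r-1$. Put $s_j=\sum_iy_i^j$. Since the $\sigma_i$ are permutations,
$$\sum_as_{\tau(a)}=0,\qquad\sum_{a,i}\big(y_i^{\tau(a)}\big)^2=-2\sum_au(a)\,s_{\tau(a)}.$$
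The second identity shows that $(y^j)\mapsto(s_j)$ is injective on $L$. The first places its image in a hyperplane of $\mathbb R^r$. This proves the claim.

Fix $L$ and disjoint closed rational balls $B_1,\dots,B_r$ in $(0,1)^D$. Let $\mathcal N\subseteq\mathcal D_n$ consist of the tuples for which $(\ell(z^j))_j\in L$ for some points $z^j\in B_j$. By compactness, $\mathcal N$ is closed. We show that it has empty interior.

Given a tuple, consider the vectors $v\in V^r$ such that $(\ell(z^j)+v^j)_j\in L$ for some $z^j\in B_j$. They form a $C^1$ image of $L\times\prod_jB_j$, whose dimension is at most
$$r-1+rD<r(n-1)=\dim V^r.$$
So they form a null set. Choose a small $v$ outside it, and replace $p_i$ by
$$p_i\exp\Big(\sum_jv_i^j\chi_j+t_i\chi_0\Big).$$
Here $\chi_j$ is a smooth cutoff equal to $1$ on $B_j$ and $0$ on the other balls, and $\chi_0\ge0$ is a nonzero smooth bump away from all the balls. The constants $t_i$ restore total mass one, and they tend to zero with $v$. On $B_j$ the new log-likelihood vector is $\ell+v^j$, so the new tuple lies outside $\mathcal N$.

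By Baire's theorem, the tuples outside all the countably many sets $\mathcal N$ form a dense $G_\delta$. For such a tuple, no block has all its types in $\ell((0,1)^D)$, since distinct types would come from distinct points. By Lemma 2, the finite orbits of every relating system form a null set. Seeds do not change the range of $\ell$, so this holds with or without them. ∎

## C FURTHER COMPARISONS WITH RELATED WORK

### C.1 Comparison with Guan & Lu (2022)

Their Theorem 6 produces a relating system for any atomless tasks, with no control over the group it generates. Their closure assumption depends on that group. Theorem 2 strengthens their existence result to a finite group for regular, Rényi-centered environments with bounded $\ell$. The second triple in (1) shows that even finite orbits cannot be obtained in general, already for three positive polynomial densities.

### C.2 Comparison with Results in Probability and Algebra

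The conditional atomlessness in Definition 2 is the kind of richness assumption used by Shen et al. (2019). Their problem involves a single map and places no condition on its iterates.

For two tasks, a finite orbit is a cycle along which $\ell_2$ sums to zero. Claim 1 is thus related to complete mixability (Wang & Wang, 2011). It is also related to Kwapień's theorem that every bounded mean-zero function on $[0,1]$ is a coboundary for some measure-preserving map (see Ber et al., 2021). In our problem the weights along the cycle are themselves dictated by $\ell_2$, and further tasks bring new obstructions.

The category argument in Theorem 1 is in the style of del Junco & Rosenblatt (1979). Relation (2) is a one-variable instance of the local-to-global positivity principle of Einsiedler et al. (2003), and we included a direct proof. The passage from that relation to an exact decomposition of a prescribed continuous law into blocks of bounded size (Lemmas 5–7) is, to our knowledge, new.
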